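\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\Alt}{\mathsf{Alt}}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\Fair}{\mathsf{Fair}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\Boost}{\mathsf{Boost}}
\newcommand{\ProposeSet}{\mathsf{ProposeSet}}
\newcommand{\ProposeGen}{\mathsf{ProposeGeneral}}
\newcommand{\BS}{\textsc{Best-Set}}
\newcommand{\GS}{\textsc{General-Samp}}

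\title{Tight Sample Complexity Bounds for Combinatorial Pure Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \BS{} problem one must find, with error probability at most $\delta$, the heaviest member of a family $\F$ of subsets of $n$ Gaussian arms. Chen, Gupta, Li, Qiao and Wang (2017) identified the instance parameter $L$ that governs this problem. They gave an algorithm that uses $O(L\ln\delta^{-1}+L\ln\Delta^{-1}(\ln|\F|+\ln\ln\Delta^{-1}))$ samples, where $\Delta$ is the smallest gap. Later elimination algorithms also lose a factor that counts the scales of the gaps. We remove this factor and at the same time obtain the sharp leading constant. Our algorithm uses
\[
(2+\eps)L\ln\delta^{-1}+O_\eps\bigl(L(\ln|\F|+\ln\ln(eL))\bigr)+n
\]
samples in expectation. The first term matches the instance-wise lower bound, and the two parts of the second term match known worst-case lower bounds. The result extends to transductive linear bandits. The algorithm combines multiplicative weights with a proportionally fair allocation of samples, which can be computed without estimating any gap.

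We also treat the general sampling problem of Chen et al., in which the possible answers are arbitrary regions of $\R^n$. There we reduce the $\delta$-independent term from $O(L(n^3+n\ln\Delta^{-1}))$ to the worst-case optimal $O(L(n+\ln\ln(eL)))$.
\end{abstract}

\section{Introduction}

A pure exploration problem asks a question about the unknown means $\mu=(\mu_1,\dots,\mu_n)$ of $n$ stochastic arms. Pulling arm $i$ yields an independent sample from $\N(\mu_i,1)$. An algorithm pulls arms adaptively, stops, and gives an answer. It is \emph{$\delta$-correct} if on every instance it gives the right answer with probability at least $1-\delta$. Its expected number of pulls usually has one part proportional to $\ln\delta^{-1}$ and another that does not depend on $\delta$. The first part is well understood. The second can dominate at any moderate confidence level, and it is the subject of this paper.

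We study the two problems considered by \citet{CGLQW17}. The first goes back to \citet{CLKLC14} and includes finding the best spanning tree, matching or path.

\begin{definition}[\BS]
We are given a family $\F$ of at least two subsets of $[n]$. Write $x(A)=\sum_{i\in A}x_i$ for $x\in\R^n$. The task is to find the maximizer $A^*$ of $\mu(A)$ over $\F$, which is assumed to be unique. The \emph{gap} of $A$ is $\Delta_A=\mu(A^*)-\mu(A)$, and $\Delta=\min_{A\ne A^*}\Delta_A$.
\end{definition}

\begin{definition}[\GS]
We are given at least two nonempty \emph{answer sets} in $\R^n$. For an answer set $B$, let $\Alt(B)$ be the union of the others. Each $B$ is assumed to avoid the closure of $\Alt(B)$. The vector $\mu$ lies in some answer set $A^*$, and the task is to find $A^*$. Here $\Delta$ is the Euclidean distance from $\mu$ to $\Alt(A^*)$.
\end{definition}

An \emph{allocation} is a vector $\tau\in(0,\infty)^n$, and its \emph{cost} is $|\tau|=\sum_i\tau_i$. The hardness parameters of \cite{CGLQW17} for the two problems are, respectively,
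\begin{align}
\Low&=\inf\Bigl\{|\tau|:\ \sum_{i\in A\triangle A^*}1/\tau_i\le\Delta_A^2\ \text{ for all }A\in\F\Bigr\},\label{eq:low1}\\
\Low&=\inf\Bigl\{|\tau|:\ \sum_{i=1}^n\tau_i(\nu_i-\mu_i)^2\ge1\ \text{ for all }\nu\in\Alt(A^*)\Bigr\}.\label{eq:low2}
\end{align}
They agree when \BS{} is viewed as a special case of \GS. Throughout, $L=\max\{\Low,1\}$.

\subsection{Our Results}

In the theorems below, $\eps,\delta\in(0,1)$ are arbitrary and $C_\eps=O(\eps^{-3}\ln(e/\eps))$ depends only on $\eps$. The algorithms are told nothing about $L$ or the range of the means.

\subsubsection{A Tight Bound for \BS}

The main upper bound of Chen et al.\ \cite[Theorem~1.8]{CGLQW17} is
\begin{equation}\label{eq:old}
O\bigl(\Low\cdot\ln\delta^{-1}+\Low\cdot\ln\Delta^{-1}\,(\ln|\F|+\ln\ln\Delta^{-1})\bigr).
\end{equation}
We show that the factor $\ln\Delta^{-1}$ can be deleted.

\begin{theorem}\label{thm:set}
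\BS{} has a $\delta$-correct algorithm whose expected number of samples on every instance is at most
\[
(2+\eps)L\ln\delta^{-1}+C_\eps L\bigl(\ln|\F|+\ln\ln(eL)\bigr)+n .
\]
For the same algorithm, the bound also holds with $\ln(1+\max_{A\ne A^*}|\ln\Delta_A|)$ in place of $\ln\ln(eL)$.
\end{theorem}

The analysis behind \eqref{eq:old} takes all gaps to be at most $1$. In that case \eqref{eq:low1} forces $\tau_i\ge1$ for every arm that lies in some but not all feasible sets. After discarding the other arms we have $n\le\Low$, so Theorem~\ref{thm:set} gives
\[
O\bigl(\Low\cdot(\ln\delta^{-1}+\ln|\F|+\ln\ln(e/\Delta))\bigr).
\]

\paragraph{All three terms are necessary.}
The following lower bounds on the expected number of samples are known for every $\delta$-correct algorithm with $\delta<0.1$.
\begin{enumerate}
\item Every instance requires $2\,\Low\cdot\ln(1/(2.4\delta))$ samples \cite{GK16,CGLQW17}. Hence the constant $2$ is sharp, and the choice $\eps=(\ln\delta^{-1})^{-1/4}$ makes our algorithm asymptotically optimal as $\delta\to0$.
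\item For a universal $c>0$ and every family size up to $2^{cn}$, some instances require $\Omega(\Low\cdot\ln|\F|)$ samples \cite[Theorem~1.9]{CGLQW17}. The construction allows $\Low=\Theta(n^2)$ and $\ln|\F|=\Theta(n)$, and then our other terms are of lower order for fixed $\delta$.
\item For choosing the better of two arms, where $\Low=4\Delta^{-2}$, there is a sequence of gaps $\Delta\to0$ that requires $\Omega(\Delta^{-2}\ln\ln\Delta^{-1})$ samples \cite{Farrell64}.
\end{enumerate}
The last two statements concern the worst case. We do not claim that the $\delta$-independent term is optimal on each individual instance.

\paragraph{Comparison with previous algorithms.}
Two later elimination algorithms apply to \BS. Let $R$ be the number of elimination rounds, which is at least of order $\ln\Delta^{-1}$. Apart from rounding terms, \citet{FJJR19} prove the bound $O(R\cdot\Low\cdot\ln(|\F|R/\delta))$, and \citet{KJKJ20} prove the bound $O(R\cdot(\gamma^*+\Low\cdot\ln(R/\delta)))$. Both hold with probability $1-\delta$. Here $\gamma^*=O(\Low\cdot\ln|\F|)$ is a squared Gaussian width. In the second bound the leading $R$ may be replaced by another logarithmic factor.

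Appendix~\ref{app:example} gives instances on which, for fixed $\delta$, Theorem~\ref{thm:set} yields $O(L\ln n)$, while \eqref{eq:old} and both of these bounds are $\Omega(L\ln^2n)$. The disagreement-based bound of \citet{CK19} is polynomially larger there. On other instances $\gamma^*$ is much smaller than $\Low\cdot\ln|\F|$, and the bound of \cite{KJKJ20} can be better than ours. Running the two algorithms alternately, each with confidence parameter $\delta/2$, achieves both guarantees up to a constant factor. We leave open whether the logarithmic factor in front of $\gamma^*$ can also be removed.

\subsubsection{A Tight Bound for \GS}

For \GS, Chen et al.\ prove the upper bound $O(\Low\cdot(\ln\delta^{-1}+n^3+n\ln\Delta^{-1}))$. They also show that every $\delta$-correct algorithm needs $\Omega(\Low\cdot(\ln\delta^{-1}+n))$ samples on some instances \cite[Theorems~1.13 and~1.14]{CGLQW17}. We close the gap between $n$ and $n^3$.

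\begin{theorem}\label{thm:gen}
\GS{} has a $\delta$-correct algorithm whose expected number of samples on every instance is at most
\[
(2+\eps)L\ln\delta^{-1}+C_\eps L\bigl(n+\ln\ln(eL)\bigr).
\]
\end{theorem}

Since $\Low\le n\Delta^{-2}$, the last factor is $O(n+\ln\ln(e/\Delta))$ for $\Delta\le1$. Items 1 and 3 above apply to \GS{} too, so again every term is necessary.

\subsubsection{Transductive Linear Bandits}

In the model of \cite{FJJR19}, arm $i$ has mean $\langle v_i,\theta\rangle$, where the known vectors $v_1,\dots,v_n$ span $\R^d$. The task is to find the unique maximizer $z^*$ of $\langle z,\theta\rangle$ over a finite set $\Z\subset\R^d$ with $|\Z|\ge2$. With $V(\tau)=\sum_i\tau_iv_iv_i^\top$, the hardness parameter is
\[
\rho^*=\inf_{|\tau|=1}\ \max_{z\ne z^*}\frac{(z^*-z)^\top V(\tau)^{-1}(z^*-z)}{\langle z^*-z,\theta\rangle^2}.
\]

\begin{theorem}\label{thm:lin}
Let $L=\max\{\rho^*,1\}$. Transductive linear bandits have a $\delta$-correct algorithm whose expected number of samples is at most
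$(2+\eps)L\ln\delta^{-1}+C_\eps L(\ln|\Z|+\ln\ln(eL))+n$.
\end{theorem}

\subsection{Our Techniques}

Both algorithms try increasing guesses $G$ of $\Low$. For each guess they propose an answer and an allocation, and then test the proposal on fresh samples. This explore-and-verify scheme is due to \citet{Karnin16} and is also used in \cite{CGLQW17}. Our main contribution is a cheap way of making the proposal.

\subsubsection{Overview of the \BS{} Algorithm}

An elimination algorithm handles one scale of gaps at a time and may pay $\Low\cdot\ln|\F|$ for each. We handle all scales together. Given a distribution on pairs of sets, we choose the allocation that minimizes the average \emph{logarithm} of the variance of their estimated difference. Dividing each variance by an unknown squared gap changes this objective only by a constant, so the gaps need not be known. A budget of $O(\Low)$ then suffices to measure most pairs at least as accurately as the optimal allocation in \eqref{eq:low1} would.

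The criterion itself is classical. It is proportional fairness \cite{KMT98}, and in experimental design it is the weighted product criterion studied in \cite{Dette93}. We use it as the weak learner in a multiplicative weights scheme \cite{FS97}, which needs only $O(\ln|\F|)$ rounds. To locate $A^*$ we introduce a test on triples of sets. In every nonconstant triple some member fails the test, whatever the data, whereas $A^*$ seldom fails it.

\subsubsection{Overview of the \GS{} Algorithm}

After $O(\Low)$ pulls of each arm, some allocation of cost $O(\Low)$ certifies an answer for the empirical means. It may, however, rely on exactly those arms whose estimates are bad. We therefore draw one arm in proportion to this allocation, pull it $O(\Low)$ more times, and recompute. Bad estimates are corrected when they are used, so with good probability most of the first $n$ certificates are valid.

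\subsection{Other Related Work}

\citet{GK16} gave an asymptotically optimal algorithm for best arm identification. Asymptotically optimal algorithms with finite-confidence guarantees were later developed for general problems by \citet{DKM19} and for combinatorial ones by \citet{JMKK21}. \citet{PBC25} proved such guarantees for Track-and-Stop. These analyses assume bounded means, and their lower-order terms do not match the lower bounds above. For best arm identification the finer instance-wise question, known as the gap-entropy conjecture, was recently settled \cite{AKL26,YZZ26}. Those bounds are sharper than ours in that special case. \citet{MXJ26} study the minimax complexity of finding an approximately best arm in linear bandits.

\section{Preliminaries}

We use the bound $\Pr[Z\ge t]\le e^{-t^2/2}$ for $Z\sim\N(0,1)$ and $t\ge0$. We also use the concentration inequality $\Pr[\|Z\|_2>\sqrt n+t]\le e^{-t^2/2}$ for $Z\sim\N(0,I_n)$.

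\paragraph{Fractional samples.}
The following standard device lets us use real-valued allocations and pay for rounding only once.

\begin{lemma}\label{lem:frac}
One can implement a procedure $\Sample(\tau)$ whose output, conditionally on the caller's past, has independent coordinates $X_i\sim\N(\mu_i,1/\tau_i)$. Any adaptive sequence of calls with allocations $\tau_1,\tau_2,\dots$ uses at most $n+\sum_t|\tau_t|$ pulls.
\end{lemma}

\begin{proof}
Interpolate the partial sums of the samples of arm $i$ by independent Brownian bridges. This gives a Brownian motion $W_i$ with drift $\mu_i$, and generating it up to time $t$ takes $\lceil t\rceil$ pulls. Keep a clock $t_i$ for each arm, initially $0$. A call returns $X_i=(W_i(t_i+\tau_i)-W_i(t_i))/\tau_i$ and advances $t_i$ by $\tau_i$. The caller sees only the returned values. By the Markov property and induction on the calls, the increments after the current clocks are, given the caller's past, independent Brownian motions with drifts $\mu_i$. The number of pulls is $\sum_i\lceil t_i\rceil\le n+\sum_it_i$.
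\end{proof}

The \emph{cost} of a procedure is the total cost of its calls to $\Sample$, plus the number of any further pulls that it makes directly.

\paragraph{Standard deviations.}
For $A,B\in\F$ let $\sigma_\tau(A,B)=(\sum_{i\in A\triangle B}1/\tau_i)^{1/2}$. We need three properties.
\begin{enumerate}
\item[(P1)] $\sigma_\tau$ is a metric on $\F$.
\item[(P2)] If $X=\Sample(\tau)$, then $X(A)-X(B)\sim\N(\mu(A)-\mu(B),\sigma_\tau(A,B)^2)$.
\item[(P3)] For $A\ne B$, the function $u_{AB}(\tau)=\sigma_\tau(A,B)^{-2}$ is continuous, nondecreasing, concave and homogeneous of degree one. In particular, $u_{AB}(\tau+\tau')\ge u_{AB}(\tau)+u_{AB}(\tau')$.
\end{enumerate}
The first two are immediate. For the third, Cauchy--Schwarz gives $u_{AB}(\tau)=\min\{\sum_i\tau_ih_i^2:h(A)-h(B)=1\}$, which is a minimum of nondecreasing linear functions of $\tau$.

\paragraph{Margins.}
Let $\|y\|_\tau=(\sum_i\tau_iy_i^2)^{1/2}$. The \emph{margin} at $x\in\R^n$ of an answer $B$ and an allocation $\tau$ is
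\[
M_x(B,\tau)=\min_{A\in\F\setminus\{B\}}\frac{x(B)-x(A)}{\sigma_\tau(A,B)}
\qquad\text{or}\qquad
M_x(B,\tau)=\inf_{\nu\in\Alt(B)}\|x-\nu\|_\tau,
\]
for \BS{} and \GS{} respectively. In both cases $M_\mu(B,\tau)\le0$ if $B\ne A^*$, and $\Low=\inf\{|\tau|:M_\mu(A^*,\tau)\ge1\}$. Whenever $G>\Low$, we fix for the analysis an allocation $\tau^*$ with
\begin{equation}\label{eq:taustar}
|\tau^*|=G\qquad\text{and}\qquad M_\mu(A^*,\tau^*)\ge1 .
\end{equation}
Since $G>\Low$ strictly, we may take $\tau^*/G$ to be rational. When an algorithm below picks any allocation satisfying a margin condition, it may therefore be restricted to rational $\tau/G$. There are also only countably many answer sets, because each meets a rational ball that the others avoid. So all choices can be made measurably.

Set $D=2\ln(2|\F|)$ for \BS{} and $D=n$ for \GS. For $\eta\in(0,1)$ let
\[
r(\eta)=\sqrt D+\sqrt{2\ln\eta^{-1}} .
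\]

\begin{lemma}\label{lem:margin}
Fix $B$, $\tau$ and $b>0$, and let $X=\Sample(b^2\tau)$. With probability at least $1-\eta$,
\[
|M_X(B,\tau)-M_\mu(B,\tau)|\le r(\eta)/b .
\]
For \BS, on this event each ratio in the definition of the margin is within $r(\eta)/b$ of its value at $\mu$.
\end{lemma}

\begin{proof}
For \BS, the error in each ratio is $\N(0,b^{-2})$, and $2|\F|e^{-r(\eta)^2/2}\le\eta$. For \GS, the error is at most $\|X-\mu\|_\tau$, which is distributed as $\|Z\|_2/b$ with $Z\sim\N(0,I_n)$.
\end{proof}

\begin{definition}[Proposer]\label{def:proposer}
A \emph{proposer} takes $G\ge1$ and $\eps\in(0,0.01]$. It always has cost $O(GD/\eps^2)$ and returns an answer $B$ and an allocation $\tau$ with $|\tau|=G$. If $G>\Low$, then $M_\mu(B,\tau)\ge1-\eps$ with probability at least $0.9$.
\end{definition}

\section{Optimal Algorithm for Combinatorial Bandit}\label{sec:set}

\subsection{Overview}

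We construct a proposer for \BS{} in three steps. Procedure $\Search$ finds $A^*$. Procedure $\Boost$ then finds an allocation of cost $O(G)$ that is feasible in \eqref{eq:low1}. A last round of sampling estimates every gap to relative error $\eps/2$, which yields a nearly feasible allocation of cost $G$. Section~\ref{sec:guess} turns the proposer into a $\delta$-correct algorithm.

Like the algorithm behind \eqref{eq:old}, ours works with an explicit list of the sets in $\F$. We do not address running time for implicitly given families, and we do not optimize constants.

\subsection{Algorithm}

Let $K=10^7$ and $T=\lceil32\log_2|\F|\rceil$, so that $T\ge32$ and $|\F|\le2^{T/32}$. For a probability distribution $q$ on $\F\times\F$, let $\Fair(q,G)$ be an optimal solution of the convex program
\begin{equation}\label{eq:fair}
\begin{split}
\text{maximize}\quad&\sum_{A\ne B}q(A,B)\ln u_{AB}(\tau)\\
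\text{subject to}\quad&|\tau|=KG,\qquad\tau_i\ge KG/(2n)\ \text{ for all }i .
\end{split}
\end{equation}
The feasible region is compact, so a solution exists.

Next we define the test on triples. Given an allocation $\tau$ and a vector $X$, put
\[
U(B,A)=X(B)-X(A)+4\sigma_\tau(A,B).
\]
We say that the pair $(A,A')$ \emph{refutes} $B$ if
\begin{equation}\label{eq:refute}
\min\{U(B,A),U(B,A')\}<0\qquad\text{or}\qquad\max\{U(B,A),U(B,A')\}<12\,\sigma_\tau(A,A').
\end{equation}
The three sets need not be distinct. The first condition is the usual one: $B$ is clearly worse than another set. The second uses the guess $G$. If $\Low<G$, two sets that are far apart cannot both have small gaps, so the best set should beat one of them by a wide margin.

\begin{algorithm}[ht]
\caption{$\Search(G)$}
$\Lambda(A)\gets0$ for all $A\in\F$\;
\For{$t=1$ \KwTo $T$}{
$w(A,B)\gets2^{-(\Lambda(A)+\Lambda(B))/2}$ for all ordered pairs with $A\ne B$\;
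Let $p$ be the distribution on $\F$ with $p(A)\propto\sum_{B\ne A}w(A,B)$\;
$\tau\gets\Fair(p\times p,G)$; $X\gets\Sample(\tau)$\;
\For{$B\in\F$}{
$\ell_t(B)\gets\Pr_{(A,A')\sim p\times p}[(A,A')\text{ refutes }B]$\;
$\Lambda(B)\gets\Lambda(B)+\ell_t(B)$\;
}
}
\Return a set that minimizes $\Lambda$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Boost(B,G)$}
$w(A)\gets1$ for all $A\in\F\setminus\{B\}$\;
\For{$t=1$ \KwTo $T$}{
Let $q$ be the law of $(A,B)$, where $A$ is drawn in proportion to $w$\;
$\tau_t\gets\Fair(q,G)$; $X\gets\Sample(\tau_t)$\;
Halve $w(A)$ for every $A\ne B$ with $X(B)-X(A)\ge5\sigma_{\tau_t}(A,B)$\;
}
\Return $\frac2T\sum_{t=1}^T\tau_t$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\ProposeSet(G,\eps)$}
$B\gets\Search(G)$; $\bar\tau\gets\Boost(B,G)$\;
$b\gets2r(0.01)/\eps$; $X\gets\Sample(b^2\bar\tau)$\;
Pick $\tau$ with $|\tau|=G$ and $M_X(B,\tau)\ge1-\eps/2$; if there is none, pick any $\tau$ with $|\tau|=G$\;
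\Return $(B,\tau)$\;
\end{algorithm}

\subsection{Correctness}

Throughout this subsection $G>\Low$, and $\tau^*$ is as in \eqref{eq:taustar}. We first show that the fair allocation measures most pairs on the scale of their own gaps.

\begin{lemma}\label{lem:fair}
Let $\tau=\Fair(q,G)$. For every $a>0$,
\[
\Pr_{(A,B)\sim q}\bigl[a\,\sigma_\tau(A,B)>\Delta_A+\Delta_B\bigr]\le2a^2/K .
\]
\end{lemma}

\begin{proof}
The allocation $\tau'$ with $\tau'_i=K\tau_i^*/2+KG/(2n)$ is feasible in \eqref{eq:fair}. So is $(1-s)\tau+s\tau'$ for $s\in(0,1)$. By the optimality of $\tau$ and the concavity of $u_{AB}$,
\[
0\ge\sum_{A\ne B}q(A,B)\ln\frac{u_{AB}((1-s)\tau+s\tau')}{u_{AB}(\tau)}
\ge\sum_{A\ne B}q(A,B)\ln\Bigl(1-s+s\frac{u_{AB}(\tau')}{u_{AB}(\tau)}\Bigr).
\]
Dividing by $s$ and letting $s\to0$ gives $\sum_{A\ne B}q(A,B)\,u_{AB}(\tau')/u_{AB}(\tau)\le1$. By (P3), $u_{AB}(\tau')\ge(K/2)u_{AB}(\tau^*)$. By (P1) and \eqref{eq:taustar},
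\[
\sigma_{\tau^*}(A,B)\le\sigma_{\tau^*}(A,A^*)+\sigma_{\tau^*}(A^*,B)\le\Delta_A+\Delta_B .
\]
Therefore
\[
\sum_{A\ne B}q(A,B)\frac{\sigma_\tau(A,B)^2}{(\Delta_A+\Delta_B)^2}\le\frac2K .
\]
Pairs with $A=B$ never lie in the event under consideration, so Markov's inequality finishes the proof.
\end{proof}

\paragraph{Finding the best set.}
The next lemma is deterministic. It holds for every $X$ and $\tau$.

\begin{lemma}\label{lem:triple}
If $A_1,A_2,A_3\in\F$ are not all equal, then one of them is refuted by the pair formed by the other two.
\end{lemma}

\begin{proof}
Condition \eqref{eq:refute} is symmetric in $A$ and $A'$. Relabel the sets so that $\sigma=\sigma_\tau(A_2,A_3)>0$ is the largest of the three distances. Suppose that $(A_2,A_3)$ does not refute $A_1$. After exchanging $A_2$ and $A_3$ if necessary, we have $U(A_1,A_2)\ge12\sigma$. Then
\[
U(A_2,A_1)=8\sigma_\tau(A_1,A_2)-U(A_1,A_2)\le-4\sigma<0,
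\]
so $(A_1,A_3)$ refutes $A_2$.
\end{proof}

\begin{lemma}\label{lem:search}
$\Search(G)$ returns $A^*$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
We show that at most one set ends with a small loss, and that $A^*$ is likely to do so.

Fix a round $t$, and let $W$ be the total weight of the ordered pairs at its start. Under the distribution $w/W$, both coordinates have law $p$ and they are never equal. Hence $p(A)\le1/2$ for every $A$. Three independent draws from $p$ therefore all coincide with probability $\sum_Ap(A)^3\le1/4$. By Lemma~\ref{lem:triple} and symmetry,
\[
\sum_Bp(B)\ell_t(B)\ge\frac13\cdot\frac34=\frac14 .
\]
Since $2^{-h}\le1-h/2$ for $h\in[0,1]$, the total weight after the round is at most
\[
\sum_{A\ne B}w(A,B)\Bigl(1-\frac{\ell_t(A)+\ell_t(B)}4\Bigr)
=W\Bigl(1-\frac12\sum_Bp(B)\ell_t(B)\Bigr)\le\frac78W .
\]
The initial total weight is at most $|\F|^2\le2^{T/16}$. So the final losses of any two distinct sets satisfy
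\begin{equation}\label{eq:pairloss}
\frac{\Lambda(A)+\Lambda(B)}2\ge T\Bigl(\log_2\frac87-\frac1{16}\Bigr)>\frac T8 .
\end{equation}

Now condition on the history before round $t$, which determines $p$ and $\tau$. By (P2), each $A$ satisfies $U(A^*,A)\ge\Delta_A$ except with probability $e^{-8}$. The pair $(A,A')$ does not refute $A^*$ if
\[
U(A^*,A)\ge\Delta_A,\qquad U(A^*,A')\ge\Delta_{A'},\qquad 24\,\sigma_\tau(A,A')\le\Delta_A+\Delta_{A'} .
\]
Lemma~\ref{lem:fair} with $a=24$ thus gives $\E[\ell_t(A^*)]\le2e^{-8}+1152/K<10^{-3}$. By Markov's inequality, the final loss satisfies $\Lambda(A^*)\le T/8$ with probability at least $0.99$. In that case \eqref{eq:pairloss} shows that every other set has loss greater than $T/8$.
\end{proof}

\paragraph{Finding an allocation.}
Once $A^*$ is known, boosting turns allocations that serve most sets into one that serves them all.

\begin{lemma}\label{lem:boost}
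With probability at least $0.99$, the output $\bar\tau$ of $\Boost(A^*,G)$ satisfies $\sigma_{\bar\tau}(A,A^*)\le\Delta_A$ for all $A\in\F$.
\end{lemma}

\begin{proof}
Write $\sigma_t(A)=\sigma_{\tau_t}(A,A^*)$, and condition on the history before round $t$. By Lemma~\ref{lem:fair} with $a=9$, the sets with $\Delta_A\ge9\sigma_t(A)$ carry at least a $1-162/K$ fraction of the weight. By (P2), each of them has its weight halved with probability at least $1-e^{-8}$. So each round multiplies the expected total weight by at most $0.51$. By Markov's inequality, the final total weight exceeds $2^{-0.7T}$ with probability at most
\[
|\F|\cdot0.51^T\cdot2^{0.7T}\le0.85^T<0.006 .
\]
Otherwise every $A\ne A^*$ has had its weight halved at least $0.7T$ times.

Call a halving of $w(A)$ in round $t$ \emph{spurious} if $\Delta_A<\sigma_t(A)$. Given any history, a spurious halving of $w(A)$ occurs in the next round with probability at most $e^{-8}$. Take a union bound over $A$ and over all sets of $\lceil T/5\rceil$ rounds. The probability that some $A$ has at least $T/5$ spurious halvings is at most
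\[
|\F|\cdot2^T\cdot e^{-8T/5}\le2^{-T}<0.001 .
\]

Outside these two events, every $A\ne A^*$ satisfies $\sigma_t(A)\le\Delta_A$ in at least $T/2$ rounds. By (P3),
\[
u_{AA^*}(\bar\tau)\ge\frac2T\sum_{t=1}^Tu_{AA^*}(\tau_t)\ge\Delta_A^{-2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:propose}
With probability at least $0.97$, the output of $\ProposeSet(G,\eps)$ satisfies $M_\mu(B,\tau)\ge1-\eps$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:search}, \ref{lem:boost} and~\ref{lem:margin}, with probability at least $0.97$ we have $B=A^*$ and
\[
|X(A^*)-X(A)-\Delta_A|\le\frac\eps2\,\sigma_{\bar\tau}(A,A^*)\le\frac\eps2\,\Delta_A\qquad\text{for all }A\in\F .
\]
On this event, every allocation $\tau'$ satisfies
\[
(1-\eps/2)M_\mu(A^*,\tau')\le M_X(A^*,\tau')\le(1+\eps/2)M_\mu(A^*,\tau').
\]
The left inequality shows that $\tau^*$ meets the margin condition in the algorithm, so the chosen $\tau$ meets it as well. The right inequality then gives $M_\mu(A^*,\tau)\ge(1-\eps/2)/(1+\eps/2)\ge1-\eps$.
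\end{proof}

\subsection{Sample Complexity}

\begin{lemma}\label{lem:setproposer}
$\ProposeSet$ is a proposer for \BS.
\end{lemma}

\begin{proof}
Whether or not $G>\Low$, each of $\Search$ and $\Boost$ costs $TKG$, and $|\bar\tau|=2KG$. The total cost is $2KG(T+b^2)=O(GD/\eps^2)$. The margin guarantee is Lemma~\ref{lem:propose}.
\end{proof}

\subsection{Removing the Guess}\label{sec:guess}

The following lemma applies to both problems and is proved in Appendix~\ref{app:guess}. The set $\mathcal G$ lists values near which the algorithm spends most of its error probability.

\begin{lemma}\label{lem:guess}
Suppose that a proposer is available. Let $\mathcal G$ be a finite nonempty set of positive numbers known to the algorithm, and put
\[
\kappa=\ln|\mathcal G|+\min_{g\in\mathcal G}\ln\bigl(1+|\ln(L/g)|\bigr).
\]
For all $\eps,\delta\in(0,1)$ there is a $\delta$-correct algorithm whose expected number of samples is at most
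\[
(2+\eps)L\ln\delta^{-1}+O\bigl(\eps^{-3}L(D+\kappa+\ln\eps^{-1})\bigr)+n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Apply Lemmas~\ref{lem:setproposer} and~\ref{lem:guess} with
\[
\mathcal G=\{1\}\cup\{|A\triangle B|^2:A,B\in\F,\ A\ne B\}.
\]
Then $D+\ln|\mathcal G|=O(\ln|\F|)$, and the choice $g=1$ gives the first bound. It also gives the second bound if $\Low\le1$.

Suppose that $\Low>1$, and let $H_A=|A\triangle A^*|^2/\Delta_A^2$ for $A\ne A^*$. By Cauchy--Schwarz, $H_A$ is the infimum cost of satisfying the constraint for $A$ alone in \eqref{eq:low1}. Adding allocations for the individual constraints satisfies all of them, so $\max_AH_A\le\Low\le|\F|\max_AH_A$. For a maximizing $A$, the choice $g=|A\triangle A^*|^2$ gives $|\ln(L/g)|\le\ln|\F|+2|\ln\Delta_A|$. The second bound follows.
\end{proof}

\subsection{Extension to Linear Bandits}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
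Replace $\F$ by $\Z$, $\mu$ by $\theta$, and $x(A)$ by $\langle z,x\rangle$. Define
\[
\sigma_\tau(z,z')^2=(z-z')^\top V(\tau)^{-1}(z-z').
\]
Replace the output $X$ of $\Sample(\tau)$ by the least squares estimate $V(\tau)^{-1}\sum_i\tau_iX_iv_i$, whose law is $\N(\theta,V(\tau)^{-1})$. Then (P1) and (P2) hold. Property (P3) follows from
\[
\sigma_\tau(z,z')^{-2}=\min\Bigl\{\sum_i\tau_i\langle v_i,h\rangle^2:\ \langle z-z',h\rangle=1\Bigr\}.
\]
By homogeneity, $\inf\{|\tau|:M_\theta(z^*,\tau)\ge1\}=\rho^*$. The proofs of Lemma~\ref{lem:margin} (for \BS) and Lemmas~\ref{lem:fair}--\ref{lem:guess} use no properties of $\F$ and $\sigma_\tau$ beyond (P1)--(P3). Lemma~\ref{lem:guess} with $\mathcal G=\{1\}$ now gives the theorem.
\end{proof}

\section{Optimal Algorithm for General Sampling Problem}\label{sec:gen}

By Lemma~\ref{lem:guess}, it suffices to construct a proposer of cost $O(nG/\eps^2)$.

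\subsection{Algorithm}

Let $s=\lceil300G/\eps^2\rceil$. A \emph{batch} consists of $s$ fresh pulls of one arm.

\begin{algorithm}[ht]
\caption{$\ProposeGen(G,\eps)$}
Take one batch from every arm\;
\For{$t=1$ \KwTo $n$}{
Let $x^t$ be the vector of empirical means of the batches taken so far in this call\;
Pick an answer set $B_t$ and an allocation $\tau_t$ with $|\tau_t|=G$ and $M_{x^t}(B_t,\tau_t)\ge1-\eps/2$; if there is no such pair, pick any pair with $|\tau_t|=G$\;
Draw an arm $i_t$ from the distribution $\tau_t/G$ and take one more batch from it\;
}
\Return $(B_I,\tau_I)$, where $I$ is uniform on $[n]$\;
\end{algorithm}

\subsection{Correctness}

We must control the estimation error in two norms. The norm of $\tau^*$ ensures that a suitable pair exists. The norm of $\tau_t$, which depends on the data, ensures that the chosen pair is valid for the true means.

\begin{lemma}\label{lem:errors}
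If $G>\Low$, then
\[
\E\Bigl[\max_{t\le n}\|x^t-\mu\|_{\tau^*}^2\Bigr]\le\frac{3G}s
\qquad\text{and}\qquad
\E\bigl[\|x^I-\mu\|_{\tau_I}^2\bigr]\le\frac{3G}s .
\]
\end{lemma}

\begin{proof}
Imagine that an infinite sequence of batches is drawn in advance for each arm. Let $\xi_{i,k}\sim\N(0,1/(sk))$ be the error of the mean of the first $k$ batches of arm $i$. Define
\[
R_i=\frac1s+\frac s4\sum_{k\ge1}\xi_{i,k}^4,
\qquad\text{so that}\qquad
\E[R_i]=\frac1s\Bigl(1+\frac34\sum_{k\ge1}k^{-2}\Bigr)\le\frac3s .
\]
For every real $y$ we have
\begin{equation}\label{eq:amgm}
y^2\le\frac1s+\frac s4y^4 .
\end{equation}
Hence $(x_i^t-\mu_i)^2\le R_i$ for all $i$ and $t$. It follows that $\max_t\|x^t-\mu\|_{\tau^*}^2\le\sum_i\tau_i^*R_i$, which proves the first bound.

Let $k_t$ be the number of batches of arm $i_t$ at the start of round $t$. That arm receives a new batch in round $t$, so the $n$ pairs $(i_t,k_t)$ are distinct. By \eqref{eq:amgm},
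\[
\sum_{t=1}^n(x_{i_t}^t-\mu_{i_t})^2=\sum_{t=1}^n\xi_{i_t,k_t}^2
\le\frac ns+\frac s4\sum_{i=1}^n\sum_{k\ge1}\xi_{i,k}^4=\sum_{i=1}^nR_i .
\]
Given the history before $i_t$ is drawn, the expectation of $(x_{i_t}^t-\mu_{i_t})^2$ is $\|x^t-\mu\|_{\tau_t}^2/G$. Taking expectations gives $\sum_t\E\|x^t-\mu\|_{\tau_t}^2\le3nG/s$, which is the second bound.
\end{proof}

\begin{lemma}\label{lem:gencorrect}
If $G>\Low$, then $M_\mu(B_I,\tau_I)\ge1-\eps$ with probability at least $0.92$.
\end{lemma}

\begin{proof}
We have $3G/s\le\eps^2/100$. By Lemma~\ref{lem:errors} and Markov's inequality, with probability at least $0.92$ both $\|x^I-\mu\|_{\tau^*}$ and $\|x^I-\mu\|_{\tau_I}$ are at most $\eps/2$. The map $x\mapsto M_x(B,\tau)$ is $1$-Lipschitz in the norm $\|\cdot\|_\tau$. So the first inequality gives $M_{x^I}(A^*,\tau^*)\ge1-\eps/2$, and the pair chosen in round $I$ therefore meets the margin condition. The second inequality now gives
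\[
M_\mu(B_I,\tau_I)\ge M_{x^I}(B_I,\tau_I)-\eps/2\ge1-\eps.\qedhere
\]
\end{proof}

\subsection{Sample Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
$\ProposeGen$ always makes $2ns=O(nG/\eps^2)$ pulls. By Lemma~\ref{lem:gencorrect} it is a proposer. Apply Lemma~\ref{lem:guess} with $D=n$ and $\mathcal G=\{1\}$, so that $\kappa=\ln\ln(eL)$. The additive $n$ is absorbed because $L\ge1$.
\end{proof}

\appendix

\section*{Organization of the Appendix}

Appendix~\ref{app:guess} proves Lemma~\ref{lem:guess}. Appendix~\ref{app:example} gives the instances used in the comparison with earlier bounds.

\section{Missing Proof in Section~\ref{sec:set}}\label{app:guess}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
It is enough to treat $\eps\le0.01$ and obtain the leading constant $2+O(\eps)$, since $\eps$ can then be rescaled. For $g\in\mathcal G$ let $k_g=\lfloor\log_{1+\eps}g\rfloor$. For $j\ge0$ put
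\[
G_j=(1+\eps)^j,\qquad
\pi_j=\frac1{3|\mathcal G|}\sum_{g\in\mathcal G}\frac1{(1+|j-k_g|)^2},
\]
\[
a_j=r(\eps\pi_j),\qquad c_j=r(\delta\pi_j),\qquad b_j=\frac{a_j+c_j}{1-4\eps}.
\]
Note that $\sum_j\pi_j\le1$. The algorithm runs the following stage for $j=0,1,2,\dots$, always with fresh samples.
\begin{enumerate}
\item \emph{Propose.} Obtain $(B,\tau)$ from the proposer with parameters $G_j$ and $\eps$.
\item \emph{Screen.} Let $X=\Sample((a_j/\eps)^2\tau)$. If $M_X(B,\tau)<1-2\eps$, go to the next stage.
\item \emph{Verify.} Let $Y=\Sample(b_j^2\tau)$. If $M_Y(B,\tau)>c_j/b_j$, return $B$. Otherwise go to the next stage.
\end{enumerate}
The cost of screening does not depend on $\delta$. Its purpose is to ensure that the expensive verification is usually run only once.

\paragraph{Error probability.}
If $B\ne A^*$, then $M_\mu(B,\tau)\le0$, and by Lemma~\ref{lem:margin} the verification accepts with probability at most $\delta\pi_j$. So a wrong answer is returned with probability at most $\delta$.

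\paragraph{Termination.}
Condition on reaching stage $j$ and on the proposal, and write $M=M_\mu(B,\tau)$. By Lemma~\ref{lem:margin}, each of the following statements fails with probability at most $\eps\pi_j$.
\begin{enumerate}
\item[(a)] If $M\ge1-\eps$, the proposal passes the screening.
\item[(b)] If $M<1-3\eps$, the proposal does not pass the screening.
\item[(c)] If $M\ge1-3\eps$ and the verification is run, it accepts.
\end{enumerate}
For (c), note that $1-3\eps-a_j/b_j>c_j/b_j$.

Let $J$ be the last stage, and let $j^*$ be the least $j$ with $G_j>L$. Then $G_{j^*}\le(1+\eps)L$. By Definition~\ref{def:proposer}, (a) and (c), a stage $j\ge j^*$ that is reached is the last one with probability at least $0.9-2\eps\ge3/4$. Hence $\Pr[J\ge j^*+k]\le4^{-k}$ for $k\ge0$. In particular the algorithm stops almost surely, and so it is $\delta$-correct. It also follows that
\begin{equation}\label{eq:tail}
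\Pr[J\ge j]\,G_j\le G_{j^*}(1+\eps)^{-|j-j^*|}\qquad\text{for all }j\ge0,
\end{equation}
and that
\begin{equation}\label{eq:last}
\E[G_J]\le G_{j^*}\Bigl(1+\sum_{k\ge1}\eps(1+\eps)^{k-1}4^{-k}\Bigr)\le(1+\eps)G_{j^*}.
\end{equation}

\paragraph{Expected cost.}
Since $c_j\le\sqrt{2\ln\delta^{-1}}+a_j$,
\[
b_j^2\le\frac{2(1+\eps)\ln\delta^{-1}+4(1+\eps^{-1})a_j^2}{(1-4\eps)^2}.
\]
Also $a_j^2\ge D$. Let $V_j$ be the indicator that the verification is run in stage $j$. The total cost is then at most
\begin{equation}\label{eq:cost}
(2+O(\eps))\ln\delta^{-1}\sum_jG_jV_j+O(\eps^{-2})\sum_{j\le J}G_ja_j^2 .
\end{equation}

Given that stage $j$ is reached, (b) and (c) show that its verification is run and rejects with probability at most $\eps\pi_j$. The only verification that accepts is that of stage $J$. By \eqref{eq:tail} and \eqref{eq:last},
\[
\E\Bigl[\sum_jG_jV_j\Bigr]\le\E[G_J]+\sum_j\eps\pi_j\Pr[J\ge j]\,G_j\le(1+2\eps)G_{j^*}\le(1+O(\eps))L .
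\]

For the second sum, let $g$ attain the minimum in the definition of $\kappa$. Then $|j^*-k_g|\le2+|\ln(L/g)|/\ln(1+\eps)$. Moreover, $\ln(1+k)\le\ln\eps^{-1}+\eps k$ for $k\ge0$. Therefore
\[
\ln\pi_j^{-1}\le\ln(3|\mathcal G|)+2\ln(1+|j^*-k_g|)+2\ln(1+|j-j^*|)
=O\bigl(\kappa+\ln\eps^{-1}+\eps|j-j^*|\bigr),
\]
and so $a_j^2=O(D+\kappa+\ln\eps^{-1}+\eps|j-j^*|)$. Since $\sum_{k\ge0}(1+\eps k)(1+\eps)^{-k}=O(\eps^{-1})$, inequality \eqref{eq:tail} gives
\[
\E\Bigl[\sum_{j\le J}G_ja_j^2\Bigr]=O\bigl(\eps^{-1}L(D+\kappa+\ln\eps^{-1})\bigr).
\]
Substitute both estimates into \eqref{eq:cost}. By Lemma~\ref{lem:frac}, the number of pulls exceeds the total cost by at most $n$, which completes the proof.
\end{proof}

\section{Instances Separating the Upper Bounds}\label{app:example}

Fix $\delta$, and let $N=4^h$ with $h$ large. There are $N$ \emph{pool} arms of mean $0$, a set $C$ of $\sqrt N$ further arms of mean $0$, and arms $m_0,\dots,m_h$, where $m_l$ has mean $-2^{l-h}$. Thus $n=\Theta(N)$. For each level $l\in\{0,\dots,h\}$, partition the pool into blocks of size $4^l$. The family $\F$ consists of $\emptyset$ and all sets $P\cup C\cup\{m_l\}$, where $P$ is a block of level $l$. Then $A^*=\emptyset$ and $|\F|=\Theta(N)$, and a set of level $l$ has squared gap $4^l/N$.

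\paragraph{Our bound.}
The constraints of level $0$ in \eqref{eq:low1} force $\tau_i\ge N$ on the pool. Conversely, give $3N^{3/2}$ to each arm of $C$ and $3N$ to every other arm. A set $A$ of level $l$ then has $\sigma_\tau(A,\emptyset)^2=(4^l+2)/(3N)\le4^l/N$. Hence $\Low=\Theta(N^2)$, and Theorem~\ref{thm:set} gives $O(N^2\ln N)$.

\paragraph{Earlier bounds.}
Since $\Delta=N^{-1/2}$, both \eqref{eq:old} and the bound of \cite{FJJR19} are $\Omega(N^2\ln^2N)$. The parameter of \cite{KJKJ20} is
\[
\gamma^*=\inf_{|\tau|=1}\Bigl(\E\max_{A\ne A^*}\frac{\xi(A^*)-\xi(A)}{\Delta_A}\Bigr)^2,
\qquad\xi_i\sim\N(0,1/\tau_i)\text{ independent}.
\]
If $|\tau|=1$, at least $N/2$ pool arms have $1/\tau_i\ge N/2$. The expected maximum of $-\xi_i$ over the pool is therefore $\Omega(\sqrt{N\ln N})$. Restricting to sets of level $0$, whose common part contributes zero in expectation, gives $\gamma^*=\Omega(N^2\ln N)$.

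Their bound multiplies $\gamma^*$ by the smaller of two logarithms. The first is $\Omega(\ln\Delta^{-1})=\Omega(\ln N)$. The second is the logarithm of the ratio between their design objective for $\F$ and for its smallest nontrivial sublevel set of gaps. For fixed $\delta$, this objective is, up to constants, the minimum over $|\tau|=1$ of the squared Gaussian width plus the squared $\sigma_\tau$-diameter. It is $\Omega(N^2)$ for $\F$, because one set contains the whole pool. It is $O(N\ln N)$ for $\emptyset$ together with the sets of level $0$, as the allocation above shows after normalization. So both logarithms are $\Omega(\ln N)$, and the bound of \cite{KJKJ20} is $\Omega(N^2\ln^2N)$.

Finally, the bound of \cite{CK19}, in the form stated in \cite{KJKJ20}, charges arm $i$ at least $\max\{|A\triangle A^*|/\Delta_A^2:i\in A\triangle A^*\}$. This is at least $N^{3/2}$ for every pool arm, so that bound is $\Omega(N^{5/2})$.

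\end{document}
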